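# A telescoping proof that any nonincreasing convergence curve is possible for GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given numbers $f(0)\ge f(1)\ge\cdots\ge f(n-1)>0$ and nonzero complex numbers $\lambda_1,\dots,\lambda_n$, a theorem of Greenbaum, Pták, and Strakoš provides a complex $n$ by $n$ linear system whose matrix has these eigenvalues and whose GMRES residual norms are the $f(k)$. We prove the theorem without a companion matrix or a characteristic polynomial. The eigenvalues are placed on the diagonal of a bidiagonal matrix, and the convergence curve follows from a telescoping sum. Stagnation and repeated eigenvalues need no separate treatment. Every system with the given eigenvalues and residual norms arises from the same equations.

**Key words.** GMRES, convergence curve, prescribed eigenvalues, bidiagonal matrix

**AMS subject classifications.** 65F10, 15A18

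## 1. Introduction

Consider a system $Ax=b$ with $A\in\mathbb C^{n\times n}$ nonsingular. The residuals of the GMRES algorithm [8] depend on the initial guess only through the initial residual, so we start from zero and write GMRES$(A,b)$ for the resulting process. In exact arithmetic its residuals $r^0=b,r^1,r^2,\dots$ have Euclidean norms

$$
\|r^k\|=\min_{u\in AK_k(A,b)}\|b-u\|,\qquad AK_k(A,b)=\operatorname{span}\{Ab,A^2b,\dots,A^kb\}. \tag{1}
$$

Greenbaum and Strakoš [6] showed that the spaces in (1) place no restriction on the eigenvalues of $A$. Greenbaum, Pták, and Strakoš [5] then proved that any nonincreasing positive sequence of $n$ residual norms can be combined with any $n$ nonzero eigenvalues. Arioli, Pták, and Strakoš [1] parametrized all the systems with such data.

The proof in [5] is already short, and it remains the standard one; see, for example, [3]. It multiplies out $\prod_j(z-\lambda_j)$, enters the coefficients into a companion matrix, and recovers the eigenvalues from the formula for the characteristic polynomial of that matrix. The purpose of this note is to remove the passage from eigenvalues to coefficients and back. We write $b$ as the sum of a basis and define $A$ on that basis by a two-term rule containing the $\lambda_j$ themselves. The eigenvalues can then be read from a diagonal. The spaces in (1) are found by adding the defining equations and making a one-line induction.

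Several ingredients are not new. The right-hand side, and the plan of making the spaces in (1) coordinate subspaces, come from [5]. Schweitzer [9] used matrices of essentially bidiagonal form to prescribe finite residual norms for the full orthogonalization method. Such norms correspond to strictly decreasing GMRES curves, so we claim no novelty for the use of bidiagonal matrices in that case. A triangular change of basis whose last column accounts for stagnation appears in work of Matalon and Spillane on weighted GMRES [7, proof of Theorem 10]. The vectors $y_k$ in section 3 form a Newton basis, a familiar tool for GMRES [2]. Our contribution is the direct argument of section 2, which treats all the curves at once.

Section 2 proves the main result of [5], its Theorem 2.1, in full. Section 3, which is not needed for that proof, obtains the characterizations from the same equations. Neither section uses a result of the papers above.

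## 2. Constructing a problem with a given curve and given eigenvalues by telescoping

Let $f(0)\ge\cdots\ge f(n-1)>0$ and nonzero $\lambda_1,\dots,\lambda_n\in\mathbb C$ be given. Put $f(n)=0$ and

$$
g(k)=\sqrt{f(k-1)^2-f(k)^2},\qquad g=(g(1),\dots,g(n))^T, \tag{2}
$$

so that $g(k+1)^2+\cdots+g(n)^2=f(k)^2$. Take $b=g$ and write it as

$$
b=v_1+v_2+\cdots+v_n, \tag{3}
$$

where $v_1,\dots,v_{n-1}$ are the standard unit vectors $e_1,\dots,e_{n-1}$ and $v_n$ is the remainder. The last entry of $v_n$ is $f(n-1)\neq0$, so the $v_k$ form a basis. Define $A$ by

$$
Av_k=\lambda_kv_k-\lambda_{k+1}v_{k+1}\quad(k<n),\qquad Av_n=\lambda_nv_n. \tag{4}
$$

In this basis $A$ is lower bidiagonal with diagonal $\lambda_1,\dots,\lambda_n$. These numbers are therefore its eigenvalues.

The sum of the equations (4) telescopes to $Ab=\lambda_1v_1$. By (4), each further multiplication by $A$ brings in just the next $v_k$, with a nonzero coefficient:

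$$
A^kb\in(-1)^{k-1}\lambda_1\cdots\lambda_k\,v_k+\operatorname{span}\{v_1,\dots,v_{k-1}\}.
$$

Hence

$$
AK_k(A,b)=\operatorname{span}\{v_1,\dots,v_k\},\qquad k=1,\dots,n. \tag{5}
$$

For $k<n$ this is the span of $e_1,\dots,e_k$. The minimization (1) thus deletes the first $k$ entries of $b$, and what is left has norm $f(k)$. This completes the proof of the following theorem.

**Theorem 2.1** (Greenbaum, Pták, and Strakoš). *Let $f(0)\ge f(1)\ge\cdots\ge f(n-1)>0$, and let $\lambda_1,\dots,\lambda_n$ be nonzero complex numbers, not necessarily distinct. There are $A\in\mathbb C^{n\times n}$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and $b\in\mathbb C^n$ such that the residuals of GMRES$(A,b)$ satisfy $\|r^k\|=f(k)$ for $k=0,1,\dots,n-1$.*

The proof is unchanged if $v_1,\dots,v_{n-1}$ are any nonzero multiples of $e_1,\dots,e_{n-1}$. When $f$ is strictly decreasing we may take $v_k=g(k)e_k$ for all $k$. Then $A$ is bidiagonal in the standard basis, with entries

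$$
a_{kk}=\lambda_k,\qquad a_{k+1,k}=-\lambda_{k+1}\,g(k+1)/g(k). \tag{6}
$$

For example, if $f(k)=\sqrt{n-k}$ and every $\lambda_k$ is $1$, then $A$ has $1$ on the diagonal and $-1$ just below it. For the same data, the matrix built in the standard basis in [5] has an entry of modulus at least $\binom{n}{\lfloor n/2\rfloor}-1$.

A curve that first reaches zero at a step $m$, $1\le m<n$, is obtained by applying the construction in dimension $m$, appending zeros to $b$, and appending the block $\operatorname{diag}(\lambda_{m+1},\dots,\lambda_n)$ to $A$. Early termination is studied in detail in [4].

## 3. Characterization of all the problems with the given curve

Equations (3) and (4) hold, for a suitable basis, in every solution of the problem. To state this, let $\mathbf 1=(1,\dots,1)^T$ and

$$
L=\begin{pmatrix}
\lambda_1&&&\\
-\lambda_2&\lambda_2&&\\
&\ddots&\ddots&\\
&&-\lambda_n&\lambda_n
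\end{pmatrix}.
$$

With $V=(v_1,\dots,v_n)$, the two equations read $b=V\mathbf 1$ and $AV=VL$. The next theorem is a form of the parametrization in [1], with $L$ in place of the companion matrix.

**Theorem 3.1.** *Let $f$ and $\lambda_1,\dots,\lambda_n$ be as in Theorem 2.1, and let $g$ be given by (2). For $A\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$, the following are equivalent.*

(i) *The eigenvalues of $A$, with multiplicities, are $\lambda_1,\dots,\lambda_n$, and GMRES$(A,b)$ gives $\|r^k\|=f(k)$ for $k=0,\dots,n-1$.*

(ii) *$A=VLV^{-1}$ and $b=V\mathbf 1$, where $V=WU$, the matrix $W$ is unitary, and $U$ is nonsingular and upper triangular with $U\mathbf 1=g$.*

*Proof.* Assume (ii). Then $A$ is similar to $L$ and $b=Wg$. By (5), the space $AK_k(A,b)$ is spanned by the first $k$ columns $w_1,\dots,w_k$ of $W$. Thus $r^k=\sum_{j>k}g(j)w_j$, and (i) follows.

Assume (i). Starting from $y_0=b$, define

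$$
v_k=\lambda_k^{-1}Ay_{k-1},\qquad y_k=y_{k-1}-v_k,\qquad k=1,\dots,n.
$$

By the Cayley–Hamilton theorem, $y_n=\prod_k(I-\lambda_k^{-1}A)b=0$. This gives (3), and $Av_k=Ay_{k-1}-Ay_k$ gives (4). The derivation of (5) used only (3), (4), and $\lambda_k\ne0$, so (5) holds as well.

Suppose that $v_{k+1}\in\operatorname{span}\{v_1,\dots,v_k\}$ for some $0\le k<n$. By (4), this span is invariant under $A$ and contains all the later $v_j$. It therefore contains $b$, so $r^k=0$, contrary to $f(k)>0$. Hence $V$ is nonsingular.

Take a QR factorization $V=WU$, with the phases of the columns of $W$ chosen so that every $w_j^*b\ge0$. By (1) and (5), $f(k)^2=\sum_{j>k}(w_j^*b)^2$ for $k=0,\dots,n-1$. Consequently $U\mathbf 1=W^*b=g$. ∎

Leaving the eigenvalues free, we recover Theorem 3.2 of [5]. Let $B=(g,e_1,\dots,e_{n-1})$. This matrix is nonsingular because $g(n)>0$, and its inverse is the matrix called $\hat H$ in [5].

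**Corollary 3.2.** *Let $f$ be as in Theorem 2.1 and let $A$ be nonsingular. Then GMRES$(A,b)$ gives $\|r^k\|=f(k)$ for $k=0,\dots,n-1$ if and only if $b=Wg$ and $A=WRB^{-1}W^*$ for some unitary $W$ and some nonsingular upper triangular $R$.*

*Proof.* When $b=Wg$, the formula for $A$ is equivalent to

$$
(Ab,Aw_1,\dots,Aw_{n-1})=WR. \tag{7}
$$

If (7) holds with $R$ nonsingular and upper triangular, induction on $k$ gives $AK_k(A,b)=\operatorname{span}\{w_1,\dots,w_k\}$. The residual norms are then the $f(k)$.

Conversely, apply Theorem 3.1 with the eigenvalues of $A$. Then $b=Wg$, and $Ab=\lambda_1v_1$ is a multiple of $w_1$. By (4), $Aw_k\in\operatorname{span}\{w_1,\dots,w_{k+1}\}$ for $k<n$. So (7) holds with $R$ upper triangular, and $R=W^*AWB$ is nonsingular. ∎

## 4. Conclusions and open questions

The independence of the GMRES convergence curve from the eigenvalues can be seen in (3) and (4). The eigenvalues are the coefficients of the two-term rule, while by (5) the curve depends only on the vectors $v_k$. Each can therefore be chosen without regard to the other.

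The companion construction keeps one advantage, which lies outside the statement of Theorem 2.1. It produces a real matrix whenever the prescribed eigenvalues are closed under conjugation, whereas ours does so only when they are all real.

Formula (6) requires a strictly decreasing curve. We do not know whether every curve with stagnation can also be attained, for every choice of nonzero eigenvalues, by a matrix that is bidiagonal in the standard basis. The question raised in [5] of which worst-case convergence curves are possible is not addressed here.
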